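# A Tight Information Theoretic Bound on Agreement Between Independent Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Epstein and Betke model agents as sets of strings whose intersection holds their interactions. In this model two agents may both fix the same move, and then they interact only if they agree on it. We ask how hard such joint moves can be for an observer to predict when the agents have little mutual information. If all sets are listed by halting programs, the observer needs no more bits than the mutual information, up to logarithmic precision. If the sets are only enumerated, the worst case for interactions of length $n$ and mutual information $d$ is $\Theta(n/\log(n/d))$ bits. In particular, independent agents can agree on $\Theta(n/\log n)$ unpredictable bits. It follows that online Kolmogorov complexity is not submodular, and that it satisfies an essentially conditional information inequality with only three variables.

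## 1 Introduction

A basic principle of Information Theory is that public discussion cannot create a shared secret. The secret key available to two parties is bounded by the mutual information of their inputs [Mau93, AC93]. Romashchenko and Zimand proved the same for individual strings and Kolmogorov complexity, with any number of rounds [RZ19]. Their eavesdropper reads the complete transcript.

An observer of interacting agents has a harder task, which is to predict each move before seeing what follows. The cost of doing so is measured by online Kolmogorov complexity [CSVV08]. This measure is not additive. Muchnik found a nonrandom sequence whose odd and even bits are both online random [Muc09] (see also [BL22]). Bauwens showed that the odd bits and the even bits can each be almost as complex as the whole string [Bau14]. Additivity returns under space bounds [BM25]. These results concern agents who control disjoint sets of moves.

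Epstein and Betke represent agents as sets and interaction as intersection [EB11]. Their representation allows two agents to control the *same* move. This suggests a question that we have not found in the literature: *how unpredictable can the moves be on which two nearly independent agents agree?*

In this paper, we formalize the question (Sec. 2) and relate it to online complexity (Sec. 3). For listed players, the classical principle survives (Th. 1). For enumerated players it fails: logarithmic mutual information supports $\Omega(n/\log n)$ bits of agreement (Th. 2), and so do mutually random infinite sequences (Th. 3). We prove a matching upper bound at every level of mutual information (Th. 4). Whereas Bauwens's example forces agents to share more information than Shannon's theory predicts, ours lets them share exponentially less.

## 2 Agreement as Intersection

A *player* is a subset of $\{0,1\}^n$. We read an interaction as a sequence of rounds,
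$$x=a_1b_1z_1\,a_2b_2z_2\ldots,$$
so there are three kinds of positions: $a$, $b$, and $z$. The bits at $z$-positions are the *joint moves*. A *$z$-history* is a string whose next position is a $z$-position, and likewise for $a$ and $b$. A player *determines* a position if no two of its members have their first difference there.

Players $A$ and $B$ form a *team* if $A$ determines the $a$- and $z$-positions, $B$ determines the $b$- and $z$-positions, and $A\cap B\neq\emptyset$. The intersection is then a single string $x$, the interaction of the team. An *observer* of $x$ is a player $D\ni x$ that determines the $z$-positions.

As in [EB11], $C(A)$ is the length of a shortest program that lists $A$ and halts. The alternative of enumerating the elements of a player is raised in Section 5 of that paper. We write $CE(A)$ for the length of a shortest program that enumerates $A$ and need not halt. The terms $C(A,B)$ and $CE(A,B)$ refer to one program that produces both sets, with each element labeled by its set. We define
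$$I(A:B)=C(A)+C(B)-C(A,B),\qquad J(x)=\min_D C(D),$$
$$IE(A:B)=CE(A)+CE(B)-CE(A,B),\qquad JE(x)=\min_D CE(D),$$
where $D$ ranges over the observers of $x$. We compare $J$ with $I$ and $JE$ with $IE$. The observer thus always has the same computational power as the team.

*Example 1 (Prearranged Moves).* After each pair of moves, Alice and Bob each write down a bit, and play continues only if the bits match. Eve watches and tries to announce each bit in advance. Suppose Alice and Bob always move 0 and use the written bits to spell a shared incompressible string of length $d\le n/3$. Then $I$, $IE$, $J$, and $JE$ all equal $d+O(\log n)$. Our question is whether Alice and Bob can do better than this.

## 3 Background in Online Complexity

Logarithms are binary, $l(v)$ is the length of $v$, and $\psi$ is an optimal universal machine. A *semimeasure* is a nonnegative function $\nu$ on strings with value at most 1 on the empty string and $\nu(v0)+\nu(v1)\le\nu(v)$. There is a lower semicomputable semimeasure $M$ that dominates every other one up to a constant factor. For $x\in\{0,1\}^n$ it satisfies [LV08]
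$$C(x)\ge-\log M(x)-O(\log n).\tag{1}$$

A program $p$ *predicts* position $j$ of $x$ if $\psi(p,x_{<j})=x_j$. It may diverge on other inputs. For a set $S$ of kinds, the *online complexity* $C_S(x)$ is the length of a shortest program that predicts all positions of those kinds [CSVV08]. We put
$$\Lambda(x)=C_{az}(x)+C_{bz}(x)-C(x).$$
Two such predictors together reproduce $x$, so $\Lambda(x)\ge-O(\log n)$. The Shannon analogues of $\Lambda$ and $C_z$ are equal, by the chain rule. Submodularity of online complexity would give $C_z(x)\le\Lambda(x)+O(\log n)$.

**Lemma 1.** *For $x\in\{0,1\}^n$, we have $JE(x)=C_z(x)+O(\log n)$. For large $n$, every such $x$ is the interaction of a team with $CE(A),CE(B)\le n$ and $IE(A:B)\le\Lambda(x)+O(\log n)$.*

*Proof.* Every enumerating program has an *associated predictor*. On input $v$, it waits for the first enumerated string that properly extends $v$ and outputs the next bit. If the enumerated player contains $x$ and determines position $j$, this predicts position $j$ of $x$.

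Conversely, let $p$ predict the $S$-positions of $x$. The $n$-bit strings whose $S$-positions are predicted by $p$ form a player that contains $x$ and determines these positions. It has $CE\le l(p)+O(\log n)$. This proves the first claim.

For the second, apply the converse to shortest predictors for $az$ and $bz$, which have length at most $2n/3+O(1)$. Enumerating both resulting players reveals their only common element, so $CE(A,B)\ge C(x)-O(1)$. ∎

We also need a mixture of all observers. Let
$$Q(v)=\sum\left\{\frac{2^{-l(p)}}{(l(p)+1)(l(p)+2)}\;:\;p\text{ predicts all $z$-positions of }v\right\}.$$
This function is lower semicomputable, is at most 1, and does not increase when $v$ is extended. If $u$ and $u'$ extend $v$ and first differ at a $z$-position, then no program counts for both, so
$$Q(u)+Q(u')\le Q(v).\tag{2}$$
The term of a shortest predictor shows that, for $x\in\{0,1\}^n$,
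$$C_z(x)\ge-\log Q(x)-O(\log n).\tag{3}$$

## 4 Agreement Between Listed Players

We show that listed players cannot improve on Example 1. The proof combines standard descriptions from algorithmic statistics [GTV01] with the factorization and interval coding of computable measures [Bau14, BM25].

**Theorem 1.** *Let $A,B$ be a team with interaction $x$. Then $J(x)\le I(A:B)+O(s)$, with $s=\log(n+C(A)+C(B))$.*

*Proof.* Let $p$ and $q$ be shortest programs for $A$ and $B$. The argument is symmetric in the players, so assume that $p$ runs no longer than $q$. Let $k=l(p)$. Number the halting programs of length $k$ from 0 in order of running time, breaking ties lexicographically. Let $i$ be the number of $p$, and let $N>i$ count those that halt within the running time of $q$.

Write $i$ and $N$ with $k+1$ bits. Let $u$ be their longest common prefix, and let $t=l(u)$. All numbers that begin with $u0$ are less than $N$. They index a family $\mathcal P$ of $2^{k-t}$ halting programs, which includes $p$. This family is computable from $(u,k)$, and also from $(q,k,t)$.

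Each member of $\mathcal P$ defines a total strategy: after $v$, play 1 exactly when the listed set has a member that begins with $v1$. A malformed output counts as the empty set. Say that a program *fits* a string if its strategy agrees with the string at all $a$- and $z$-positions. Then $p$ fits $x$.

Let $P(v)$ be the fraction of $\mathcal P$ that fits $v$. At an $a$- or $z$-history, the ratios $P(v0)/P(v)$ and $P(v1)/P(v)$ sum to 1, where we set both to $1/2$ if $P(v)=0$. Thus $P(y)=P_a(y)P_z(y)$, where $P_a$ and $P_z$ are the products of the ratios at the $a$- and $z$-positions of $y$. Choose the integer $h\in[0,k]$ with $2^{-h}\le P_z(x)<2^{1-h}$.

We first build an observer. Assign the interval $[0,1)$ to the empty string. At a $z$-history, divide the interval between the two children according to the ratios. At other histories, both children inherit it. The interval of $x$ has length $P_z(x)$, so it contains a multiple of $2^{-h}$. The $n$-bit strings whose intervals contain this point form an observer of $x$. Hence
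$$J(x)\le t+h+O(s).$$

We now compress the team. Any two members of $B$ first differ at an $a$-position, so $\sum_{y\in B}P_a(y)\le1$. Therefore at most $2^{k-t}2^{1-h}$ programs in $\mathcal P$ fit some $y\in B$ with $P_z(y)<2^{1-h}$. They include $p$, and they can be listed from $q,n,k,t,h$. So $C(A,B)\le l(q)+k-t-h+O(s)$, that is, $t+h\le I(A:B)+O(s)$. ∎

## 5 Agreement Without Mutual Information

We show that enumerated players can do much better. In each stage, each player either announces a private random word or announces its half of a public key. The joint move is 1 when both use the key. A player who has chosen the key can wait until it is computed. The observer cannot safely wait, because at some stages the key never appears.

The keys are chosen by tracking thresholds on lower semicomputable functions, a method of Muchnik and Bauwens [Muc09, Bau14]. The new difficulty is to defeat the observer while keeping the private choices of the players jointly random.

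### 5.1 The Protocol

Fix a computable sequence of positive integers $L_1,L_2,\ldots$, which the algorithms below use as a subroutine. The interaction is a sequence of blocks. With $L=L_i$, block $i$ has the form
$$[a,b,z,f,g]=a_1b_10\;\cdots\;a_{L-1}b_{L-1}0\;\;a_Lb_Lz\;\;fg0,$$
where $a,b\in\{0,1\}^L$ and $z,f,g$ are bits. Its length is $3L+3$. A *node* of depth $i$ is a concatenation of $i$ blocks.

For each block, each player holds a *seed* in $\{0,1\}^L\cup\{*\}$. The code of $*$ is 1, and the code of a word $a$ is $0a$. A seed with a code of length $j$ has *weight* $2^{-j}$. The weight of a pair of seeds is the product of their weights.

An algorithm given below announces, for some nodes $v$, a single *key* $(a^*,b^*)$. In the block after $v$, the first player acts as follows.

- If its seed is a word $a$, it plays $a$, $z=0$, and $f=0$.
- If its seed is $*$, it simulates the algorithm until the key of $v$ is announced. It plays $a^*$, sets $z=1$ exactly when the second player has played $b^*$, and plays $f=1$.

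The second player acts symmetrically on $b$, $z$, and $g$. Both set all other joint moves to 0. They agree on the following blocks.

| Seeds | Weight | Block |
|---|---|---|
| $(a,b)$ | $2^{-2L-2}$ | $[a,b,0,0,0]$ |
| $(*,b)$ with $b\ne b^*$ | $2^{-L-2}$ | $[a^*,b,0,1,0]$ |
| $(a,*)$ with $a\ne a^*$ | $2^{-L-2}$ | $[a,b^*,0,0,1]$ |
| $(*,*)$ | $1/4$ | $[a^*,b^*,1,1,1]$ |

The first row does not need a key. Distinct seed pairs in the table give distinct blocks.

### 5.2 Choosing the Keys

The algorithm *activates* nodes and gives each a fixed integer *score* $G(v)$. For an activated node $v$ of depth $i$, let $\mu(v)$ be the product of the weights of its seed pairs, and let
$$\kappa_i=2\prod_{j\le i}(1-2^{-L_j})^{-1},\qquad \pi(v)=2^{-G(v)-1}(7/6)^{\,i-G(v)},$$
$$\beta(v)=\kappa_i\,\mu(v)\,(1-\pi(v)).$$
We call $v$ *compressed* if $M(v)>\beta(v)$, *predicted* if $Q(v)>2^{-G(v)}$, and *alive* if it is neither. The first two conditions are eventually detected whenever they hold.

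The empty node is activated with score 0, and it is alive. For every activated node $v$, the following procedure runs in parallel with all the others. Here $i$ is the depth of $v$ and $L=L_{i+1}$.

1. *Probing.* Go through the pairs $(a,b)$ of $L$-bit words in order. Activate the *probe* $v[a,b,0,0,0]$ with score $G(v)+1$, and wait until it is found to be compressed or predicted. If it is first found to be compressed, move to the next pair. If it is first found to be predicted, call it the *decoy*, announce the key $(a,b)$, and stop probing. If the pairs run out, announce the key $(0^L,0^L)$.
2. *Closing.* Once the key is announced, activate all children of $v$ from the table that have not been activated. If there is a decoy, the child with seeds $(*,*)$ gets score $G(v)+1$. Every other child activated in this step gets score $G(v)$.

**Lemma 2.** *There are two infinite sequences of seeds on which the players agree forever, and whose nodes $v_0,v_1,\ldots$ satisfy*
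$$M(v_i)\le\kappa_i\,\mu(v_i),\qquad Q(v_i)\le2^{1-i/6}.$$

*Proof.* We show that every alive node $v$ has an alive child. If probing never ends, then the probe on which it waits is alive. So suppose a key is announced and no child is alive. Let $\mathcal K$ consist of the activated children other than the decoy.

No child activated during closing is predicted. For a child $u$ with score $G(v)$, this follows from $Q(u)\le Q(v)\le 2^{-G(v)}$. If there is a decoy $u'$, then the $(*,*)$ child $u$ first differs from $u'$ at a $z$-position. By (2),
$$Q(u)\le Q(v)-Q(u')<2^{-G(v)-1}.$$
So all children activated during closing are compressed. The probes other than the decoy were also found to be compressed. Hence every member of $\mathcal K$ is compressed.

Let $\omega$ be the total weight of the seed pairs of $\mathcal K$. Only $(*,b^*)$, $(a^*,*)$, and possibly the decoy are missing, so
$$1\ge\omega\ge1-2^{-L-1}-2^{-2L-2}\ge1-2^{-L}.$$
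Let $\omega_1$ be the part of this weight that has score $G(v)+1$. If there is a decoy, it includes the pair $(*,*)$. Otherwise it includes all $2^{2L}$ probes. In both cases $\omega_1\ge1/4\ge\omega/4$. Thus
$$\sum_{u\in\mathcal K}\frac{\mu(u)}{\mu(v)}\,\pi(u)=\pi(v)\left(\tfrac12\omega_1+\tfrac76(\omega-\omega_1)\right)\le\omega\,\pi(v).$$
Since $v$ is alive, $\beta(v)\ge M(v)\ge0$, and so $\pi(v)\le1$. The members of $\mathcal K$ are distinct extensions of $v$ of equal length. Therefore
$$M(v)\ge\sum_{u\in\mathcal K}M(u)>\sum_{u\in\mathcal K}\beta(u)\ge\kappa_{i+1}\,\mu(v)\,\omega\,(1-\pi(v))\ge\beta(v).$$
This contradicts the assumption that $v$ is alive.

We obtain an infinite chain of alive nodes $v_i$, and we take its seeds. A seed $*$ occurs only after a node whose key is announced, so neither player waits forever. We have $M(v_i)\le\beta(v_i)\le\kappa_i\mu(v_i)$. Finally, $\pi(v_i)\le1$ and $(7/6)^5>2$ imply $(i-G(v_i))/5\le G(v_i)+1$. So $G(v_i)\ge i/6-1$, which gives the bound on $Q$. ∎

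### 5.3 Lower Bounds

On average, each block costs the observer at least $1/6$ of a bit, while it adds only $O(2^{-L})$ to our bound on the dependence between the players.

**Theorem 2.** *Let $n$ be large and $1\le d\le n/2$. There is $x\in\{0,1\}^n$ with $\Lambda(x)\le d+O(\log n)$ and*
$$JE(x)\ge\frac{n}{18(\log(n/d)+2)}-O(\log n).$$
*It is the interaction of a team with $CE(A),CE(B)\le n$ and $IE(A:B)\le d+O(\log n)$.*

*Proof.* Set every $L_i$ to $L=\lceil\log(n/d)\rceil$, and let $T=\lfloor n/(3L+3)\rfloor$. Let $x$ be the node $v_T$ of Lemma 2, padded with zeros. The bound on $JE(x)$ follows from $Q(x)\le2^{1-T/6}$, inequality (3), and Lemma 1.

Let $\sigma$ and $\tau$ be the concatenated codes of the first $T$ seeds of the two players. The protocol gives $C_{az}(x)\le l(\sigma)+O(\log n)$ and $C_{bz}(x)\le l(\tau)+O(\log n)$. Since $\mu(v_T)=2^{-l(\sigma)-l(\tau)}$, inequality (1) gives
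$$C(x)\ge l(\sigma)+l(\tau)-\log\kappa_T-O(\log n).$$
Also $\log\kappa_T\le1+2T2^{-L}\le1+d$. This bounds $\Lambda(x)$, and Lemma 1 supplies the team. ∎

With slowly growing blocks, the total dependence remains bounded over an infinite interaction.

**Theorem 3.** *There are two oracle machines, a Martin-Löf random pair $(\sigma,\tau)$ of infinite sequences, and an infinite sequence $x$ with the following properties. The first machine with oracle $\sigma$ predicts all $a$- and $z$-positions of $x$. The second with oracle $\tau$ predicts all $b$- and $z$-positions. Yet $C_z(x_{1:n})=\Omega(n/\log n)$.*

*Proof.* Take $L_i=\lceil2\log(i+1)\rceil$. Since $\prod_{i\ge1}(1-(i+1)^{-2})=1/2$, we have $\kappa_i\le4$. Let $\sigma$ and $\tau$ be the coded seed sequences of Lemma 2, let $x$ be the limit of the $v_i$, and let the machines run the protocol. The first $n$ bits contain $\Omega(n/\log n)$ complete blocks, so (3) gives the complexity bound.

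Let $\lambda$ be the uniform measure on pairs of sequences. If $(\sigma,\tau)$ is not random, it lies in every member of a uniformly effectively open sequence $U_1,U_2,\ldots$ with $\lambda(U_k)\le4^{-k}$. Let $E_v$ be the effectively open set of oracle pairs on which both machines predict their positions of $v$. The sets $E_{v0}$ and $E_{v1}$ are disjoint subsets of $E_v$. Hence
$$\nu(v)=\sum_{k\ge1}2^k\lambda(U_k\cap E_v)$$
is a lower semicomputable semimeasure.

The oracle pairs that share their first $i$ seeds with $(\sigma,\tau)$ form a set of measure $\mu(v_i)$. For each $k$ and all large $i$, this set lies in $U_k\cap E_{v_i}$. So $\nu(v_i)/\mu(v_i)$ is unbounded. This contradicts $\nu=O(M)$ and $M(v_i)\le4\mu(v_i)$. ∎

*Example 2 (Strangers).* Alice and Bob hold the sequences $\sigma$ and $\tau$, each random relative to the other. They write matching bits forever, although Eve needs $\Omega(n/\log n)$ bits of advice to follow them for $n$ moves. This is a statement about particular random sequences. It does not give a protocol that succeeds on most coin tosses.

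## 6 The Limit of Agreement

We show that Theorem 2 is optimal up to a constant factor. An entropy argument shows that, within any large family of teams, the joint moves rarely branch. We turn this into a predictor that never needs to know whether the enumeration of the family has ended.

Fix lengths $l_1,l_2$, and let $r=l_1+l_2$. For a pair $w$ of enumerating programs of these lengths, run their associated predictors against each other. The first supplies the $a$-moves and the second supplies the $b$-moves. At $z$-positions both must answer and agree. If this produces $n$ bits, we call the result the *play* $y(w)$. The set $W_0$ of pairs that have a play is enumerable from $n,l_1,l_2$.

For $W\subseteq W_0$, let $m(v)$ count the members of $W$ whose plays begin with $v$. The first lemma is a form of the Shannon-theoretic principle of [Mau93, AC93].

**Lemma 3.** *If $|W|\ge2^{r-\Delta}$, then $\sum_v\min(m(v0),m(v1))\le\Delta|W|/2$, where $v$ ranges over the $z$-histories of length less than $n$.*

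*Proof.* Let $Y$ be the play of a uniformly random member of $W$. Let $H_a,H_b,H_z$ be the sums of the entropies $H(Y_j\mid Y_{<j})$ over the three kinds of positions.

Let $P(v)$ be the fraction of programs of length $l_1$ whose associated predictors predict all $a$- and $z$-positions of $v$. Define $P'(v)$ likewise for length $l_2$ and the $b$- and $z$-positions. At $a$- and $z$-histories we have $P(v0)+P(v1)\le P(v)$, and at $b$-histories $P$ does not change. Gibbs' inequality, applied at each history, gives
$$\mathbf E[-\log P(Y)]\ge H_a+H_z,\qquad\text{and likewise}\qquad\mathbf E[-\log P'(Y)]\ge H_b+H_z.$$
At most $2^rP(y)P'(y)$ pairs have play $y$, so $\Pr[Y=y]\le2^\Delta P(y)P'(y)$. Thus
$$H_a+H_b+H_z=H(Y)\ge H_a+H_b+2H_z-\Delta,$$
and $H_z\le\Delta$. A bit with probabilities $t$ and $1-t$ has entropy at least $2\min(t,1-t)$. Hence $H_z\ge(2/|W|)\sum_v\min(m(v0),m(v1))$. ∎

**Lemma 4.** *Let $1\le L\le n$ and $1\le\Delta\le n-2$ be integers, and let $E=2^{2L+1}\Delta$. Given $n,l_1,l_2,L,\Delta$ and an enumeration of $W\subseteq W_0$ without repetitions, an algorithm can label each member good or bad when it appears, so that the following hold.*

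1. *If $|W|\ge2^{r-\Delta}$, then at most half of $W$ is bad.*
2. *For good $w$, the $z$-positions of $y(w)$ can be predicted from the same data and $3\lceil n/L\rceil+\log\sum_{j\le E}\binom nj+O(\log n)$ bits of advice.*

*Proof.* Cut the positions into $k=\lceil n/L\rceil$ consecutive segments of length $L$, the last possibly shorter. For $w\in W$ with play $y$, let $y^i$ be the prefix of $y$ that ends with segment $i$. Let $m_w(v)$ count the members enumerated up to and including $w$ whose plays begin with $v$. Define integers $\theta_1\ge\dots\ge\theta_k\ge0$ by
$$2^{L\theta_i}\le m_w(y^i)<2^{L(\theta_i+1)}.$$

The sequence $\theta$ specifies a predictor. On a $z$-history $v$ whose next position is in segment $i$, it follows the enumeration until the count of $v0$ or $v1$ reaches $2^{L\theta_i}$. It outputs the corresponding bit. Along $y$, the correct child is a prefix of $y^i$, so the predictor answers by the time $w$ appears. Its number of errors on $y$ is therefore known at that time. Label $w$ bad if there are more than $E$ errors, or if $m_w(y)\le2^{r-\Delta-n-2}$.

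For good $w$, all the counts $m_w(y^i)$ lie between $2^{r-2n}$ and $2^r$. So the $k$ numbers $\lfloor r/L\rfloor-\theta_i$ form a nondecreasing sequence in $[0,2k]$. Writing its increments in unary takes at most $3k$ bits. Adding the set of error positions proves the second claim.

Now let $|W|\ge2^{r-\Delta}$. For each play $y$, at most $2^{r-\Delta-n-2}$ members are bad because $m_w(y)$ is small. This accounts for at most $|W|/4$ members.

To count errors, fix a $z$-history $v$ whose next position is in segment $i$, and fix a bit $c$ with complement $\bar c$. Suppose the play $y$ of $w$ begins with $vc$ and the predictor of $w$ errs at $v$. Then the wrong child reached the threshold, so
$$m(v\bar c)\ge2^{L\theta_i}>2^{-L}m_w(y^i).$$
Thus $w$ is among the first $2^Lm(v\bar c)$ members whose plays begin with $y^i$. Given $vc$, there are at most $2^{L-1}$ choices for $y^i$. So the number of such $w$ is at most
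$$\min\left(m(vc),\,2^{2L-1}m(v\bar c)\right)\le2^{2L-1}\min(m(v0),m(v1)).$$
Sum over $c$ and $v$. By Lemma 3, the total number of errors is at most $2^{2L}\Delta|W|/2=E|W|/4$. Hence at most $|W|/4$ members have more than $E$ errors, which proves the first claim. ∎

Lemma 4 serves half of the teams. To reach a given team, we pass the bad members to a new copy of the algorithm and repeat. This device is familiar from online matching [MRS11].

**Theorem 4.** *Let $A,B$ be a team with interaction $x$, and let $s=\log(n+CE(A)+CE(B))$. If $IE(A:B)\le d$ and $s\le d\le n/2$, then*
$$JE(x)=O\!\left(\frac n{\log(n/d)}\right).$$

*Proof.* Let $w^*$ be a pair of shortest enumerating programs for $A$ and $B$, with lengths $l_1,l_2$. Then $w^*\in W_0$ and $y(w^*)=x$. For a constant $c$ fixed below, set
$$\Delta=\lceil d+cs\rceil+1,\qquad L=\left\lfloor\tfrac14\log(n/\Delta)\right\rfloor.$$
Since $JE(x)\le n+O(1)$, we may assume that $n/d$ exceeds a large constant. As $\Delta=\Theta(d)$, the parameters then meet the conditions of Lemma 4, and $L=\Theta(\log(n/d))$.

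Let $W_{j+1}$ consist of the members labeled bad when Lemma 4 is applied to $W_j$, in their order of appearance. Labels are assigned on arrival. So for $j\le\Delta+1$, the set $W_j$ is enumerable from $n,l_1,l_2,L,\Delta,j$, which take $O(s)$ bits. Each step at least halves the set as long as its size is at least $2^{r-\Delta}$. Hence $|W_{\Delta+1}|<2^{r-\Delta}$.

If $w^*$ belonged to $W_{\Delta+1}$, its index would give $CE(A,B)\le r-\Delta+c_0s$. The constant $c_0$ does not depend on $c$, because $L,\Delta\le n$. Taking $c=c_0$, we would get $IE(A:B)\ge\Delta-cs>d$, a contradiction.

So $w^*$ is a good member of some $W_j$ with $j\le\Delta$. We have $E\le2\sqrt{n\Delta}\le n$. Lemmas 1 and 4, with the estimate $\sum_{j\le E}\binom nj\le(en/E)^E$, give
$$JE(x)\le3\lceil n/L\rceil+O\!\left(\sqrt{n\Delta}\,\log(n/\Delta)\right)+O(s).$$
Each term is $O(n/\log(n/d))$. ∎

Theorem 4, together with Theorem 2 applied to $d/2$, answers our question.

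**Corollary 1.** *There is a constant $c$ such that, for large $n$ and $c\log n\le d\le n/2$, the maximum of $JE(x)$ over teams with $CE(A),CE(B)\le n$ and $IE(A:B)\le d$ is $\Theta(n/\log(n/d))$.*

Kaced and Romashchenko call a conditional information inequality *essentially conditional* if no choice of multipliers for its conditions makes it unconditional [KR13]. Our bounds yield such an inequality for online complexity. Let $\Gamma\subset\mathbb R^7$ be the set of limit points, as $l(x)\to\infty$, of the vectors $(C_S(x)/l(x))_{S\ne\emptyset}$.

**Corollary 2.** *If $\Lambda(x)=o(n)$, then $C_z(x)=o(n)$. However, there is no constant $c$ for which $C_z(x)\le c\Lambda(x)+o(n)$ holds for all $x$. The convex hull of $\Gamma$ is not a polytope.*

*Proof.* The first claim follows from Lemma 1 and Theorem 4. Theorem 2 with $d=\varepsilon n$ gives points of $\Gamma$ with $\Lambda\le\varepsilon$ and $C_z\ge1/(18\log(4/\varepsilon))$. Letting $\varepsilon\to0$ proves the second claim.

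Suppose the convex hull of $\Gamma$ is a polytope. Its vertices lie in $\Gamma$, so each has $\Lambda\ge0$, and those with $\Lambda=0$ have $C_z=0$. As there are finitely many vertices, some inequality $C_z\le c\Lambda$ holds at all of them. It then holds on $\Gamma$, which we have just excluded. ∎

For ordinary Kolmogorov complexity, finitely many linear inequalities describe three strings [HRSV00], and non-polyhedrality begins with four [Mat07].

## 7 Future Work: Long Interactions

Two questions remain open. The first is the leading constant. For $IE(A:B)=O(\log n)$ and players of polynomial complexity, our proofs place the worst case between $1/18-o(1)$ and $12+o(1)$ times $n/\log n$.

The second concerns interactions that are much longer than the descriptions of the players. Theorem 4 bounds agreement in terms of $n$. We do not know whether, given enough moves, independent players can agree on a constant fraction of $CE(A)+CE(B)$ unpredictable bits.

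## 8 Conclusions

We measured the agreement between two agents by the complexity of the simplest observer who predicts their joint moves. For listed players, agreement is bounded by mutual information (Th. 1). For enumerated players with mutual information $d$, its largest value is $\Theta(n/\log(n/d))$ (Th. 2 and Th. 4). Even mutually random agents can sustain $\Omega(n/\log n)$ bits of agreement (Th. 3). Online complexity is therefore not submodular, although a conditional form of the inequality survives (Cor. 2).
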